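# The existence of a monotonicity cone is undecidable for reaction networks and cubic vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm decides whether a nonlinear system is monotone with respect to some proper polyhedral cone, even when the system is known to be monotone with respect to some proper cone. The existence of an arbitrary proper cone is undecidable as well. Both statements hold, in fixed dimension, for four classes: irreversible non-catalytic reaction networks with unknown kinetics, bimolecular mass-action systems with given rate constants, homogeneous cubic vector fields on $\mathbb R^n$, and incrementally exponentially stable systems with bounded Jacobian. In the first class, a single reaction with two reactant species suffices. It follows that the number of facets of a polyhedral certificate has no computable bound, and that the co-design of a proper cone and a linear state feedback has no complete algorithm.

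## I. Introduction

A linear system with an invariant cone can be analyzed by linear inequalities, and the existence of such a cone for $\dot x=Ax$ can be read from the Jordan form of $A$. Monotone systems carry much of this structure over to nonlinear dynamics [2], [3]. Their Jacobians, however, must all share one cone.

Testing a given polyhedral cone is a matter of linear inequalities at each state [1], [4]. Finding the cone is the difficult part. Numerical searches are proposed in [5], [6], and Kawano and Forni [1] search for a cone and a feedback gain together. They conclude that their algorithms are sound but leave the existence question unanswered. The same question arises for chemical reaction networks, where one cone must serve all kinetics. Graphical conditions are given in [7], and computational procedures in [8], [9].

This paper shows that the existence question has no algorithmic answer. We first encode the halting problem in a discrete-time switched system. We then build a reaction network that has a cone, or a polyhedral cone, exactly when the switched system has one. The second step is the main difficulty. The variational dynamics of a network updates one species at a time, in any order, while the switched system applies one matrix to all coordinates at once. We synchronize the updates through cancellations between variations of opposite sign.

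We prove undecidability, both for proper cones and for proper polyhedral cones, in the following classes:

1. non-catalytic reaction networks in which only one reaction has two reactant species (Theorem 4.3);
2. bimolecular mass-action systems with given rate constants (Theorem 4.4);
3. homogeneous cubic vector fields on $\mathbb R^n$, with or without linear state feedback (Theorem 5.1);
4. incrementally exponentially stable systems whose Jacobians lie in a given polytope (Theorem 5.3).

The first result is sharp, since a network with no such reaction is cooperative. The third starts at the first degree where the polyhedral question goes beyond linear systems (Proposition 5.2).

The closest earlier result is due to Protasov [10], who proved that the existence of a common invariant cone is undecidable for four integer matrices. That result concerns discrete time and unrestricted cones. Undecidability is also known for semilinear invariants of affine programs [11], for polyhedral invariants of linear programs with guards [12], and for uniform stability of continuous-time switched systems [13]. In these problems the modes can be chosen freely. Here they must be Jacobians of a vector field, and for reaction networks they are generated by rank-one matrices with constrained signs. For a single linear system, positive realization of a prescribed order is $\exists\mathbb R$-complete [14], hence decidable.

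Section II introduces the mechanism on four species. Section III treats switched linear systems and Section IV reaction networks. Section V covers systems on $\mathbb R^n$ and feedback design. The proofs are collected in the appendix.

**Notation and mathematical preliminaries:**

We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The vector of ones is $\mathbf 1$, the unit vectors are $e_i$, and vector inequalities are entrywise. A cone is *proper* if it is closed, convex, pointed and has nonempty interior. It is *polyhedral* if it is finitely generated.

Let $\mathcal K$ be a proper cone. A matrix $A$ is *$\mathcal K$-positive* if $e^{tA}\mathcal K\subset\mathcal K$ for all $t\ge0$. A $C^1$ system $\dot x=f(x)$ on an open convex set is *$\mathcal K$-monotone* if $x(0)-x'(0)\in\mathcal K$ implies $x(t)-x'(t)\in\mathcal K$ for as long as both solutions exist. We use two standard facts [15], [16].

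- **(F1)** The $\mathcal K$-positive matrices form a closed convex cone. It contains $\pm I$ and every $N$ with $N\mathcal K\subset\mathcal K$.
- **(F2)** The system is $\mathcal K$-monotone if and only if every Jacobian $\partial f(x)$ is $\mathcal K$-positive.

A reaction network defines a system on the open positive orthant. Its vector field is the sum of the reaction vectors (products minus reactants) multiplied by their rates. Each rate is a nondecreasing $C^1$ function of the concentrations of its reactants. The network is *structurally $\mathcal K$-monotone* if it is $\mathcal K$-monotone for all such rates. It is *non-catalytic* if no species occurs on both sides of a reaction.

For a non-catalytic network, let $r=1,\dots,L$ enumerate the pairs formed by a reaction and one of its reactant species $i(r)$. Let $\gamma_r$ be the reaction vector, scaled so that its entry $i(r)$ is $-1$. Set
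$$A_r=\gamma_re_{i(r)}^\top,\qquad \Pi_r=I+A_r. \tag{1}$$
We call $\Pi_r$ a *transfer from* $i(r)$. It empties that coordinate and distributes its content, which may have either sign. We allow rational stoichiometric coefficients, since clearing denominators does not change $\gamma_r$.

- **(F3)** The network is structurally $\mathcal K$-monotone if and only if $\Pi_r\mathcal K\subset\mathcal K$ for all $r$. The same is true if only mass-action rates, with arbitrary rate constants, are allowed.

Criteria of this kind appear in [9], [17]. To check (F3), note that every Jacobian is a nonnegative combination of the $A_r$. Conversely, $A_r$ is a limit of rescaled mass-action Jacobians, as $x_{i(r)}$ and the other rate constants tend to zero. Finally, $e^{tA_r}=e^{-t}I+(1-e^{-t})\Pi_r$, so a closed convex cone is invariant under this semigroup exactly when it is invariant under $\Pi_r$.

## II. Motivating Example: A Network with Four Species

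For rational $\mu>1$, consider
$$Y\to Z,\qquad Z\to\mu Y+S,\qquad S+D\to\emptyset,\qquad D\to Y.$$
The cycle $Y,Z,S,D,Y$ has exactly one negative interaction, so no orthant is invariant for the variational dynamics.

For a variation $v$, define the *budget* $\beta(v)=v_Y+v_Z$, and put $u=(\mu-1)e_Y+e_S$. Alternating the first two transfers gives
$$\mu^{-j}(\Pi_Z\Pi_Y)^jv\ \longrightarrow\ \frac{\beta(v)}{\mu-1}\,u .$$
Hence every invariant proper cone, after a possible change of sign, contains $u$ and satisfies $\beta\ge0$. Transferring from $S$ to $D$ and then from $D$ to $Y$ maps $u$ to $(\mu-2)e_Y$. Thus $\mu\ge2$ is necessary. It is also sufficient, because then every transfer preserves the five-facet cone
$$\{v:\ v_Z\ge0,\ \ \beta(v)\ge (v_S)_++(v_D)_-\}.$$

Monotonicity here means that no sequence of transfers can overdraw the budget of $u$. In Section IV we replace $D\to Y$ by a subnetwork in which the budget can be overdrawn only by carrying out a computation.

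## III. Switched Positive Linear Systems

Let $\mathcal M=(M_1,\dots,M_k,b,c)$, with $M_a\in\mathbb Q^{d\times d}$ and $b,c\in\mathbb Q^d$.

**Definition 3.1.** A closed convex cone $\mathcal C$ is *admissible* for $\mathcal M$ if
$$b\in\mathcal C,\qquad M_a\mathcal C\subset\mathcal C\ \text{ for all }a,\qquad c^\top z\ge0\ \text{ for all }z\in\mathcal C.$$
We call $\mathcal M$ *normalized* if all $|c_i|\le1$, and if $b$ and all columns of the $M_a$ have sum $1$ and entries at least $1/(2d)$.

The existence of a polyhedral admissible cone is the classical condition for a positive realization [18].

Fix a deterministic Turing machine $\mathcal U$ with an undecidable halting problem, and denote its input by $\omega$.

**Theorem 3.2 (admissible cones).** There are two computable families $\mathcal M_\omega$ and $\mathcal M'_\omega$ of normalized systems with $d=20$. In each family only $c$ depends on $\omega$, and:

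1. $\mathcal M_\omega$ always has an admissible cone. It has a polyhedral one if and only if $\mathcal U$ halts on $\omega$.
2. $\mathcal M'_\omega$ has an admissible cone if and only if $\mathcal U$ does not halt on $\omega$.

*Proof.* See Appendix A.

Part 2 is a form of the known undecidability of threshold problems for probabilistic automata [19]. Part 1 uses Dube's encoding of the infinite Post correspondence problem by affine contractions [20], [21]. Its obstruction to polyhedrality is a parabola, in the spirit of [12]. The normalization is Turakainen's [22].

## IV. Monotone Reaction Networks

### A. Monotonicity and Switching

Let $\mathcal M$ be normalized. We construct a network $\mathcal N(\mathcal M)$.

The *data species* $D_i$ form three disjoint layers. Layer $0$ consists of $D_0$. Layers $1$ and $2$ have $d$ species each, identified with the coordinates of $\mathbb R^d$.

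There are $N=2k+3$ *phases* $q$. In the table, $l\in\{1,2\}$ and $a\in\{1,\dots,k\}$.

| phase $q$ | source layer | target layer | matrix $M_q$ |
|---|---|---|---|
| $0$ | $0$ | $1$ | $b$ |
| $(l,a)$ | $l$ | $3-l$ | $M_a$ |
| $(l,*)$, called *final* | $l$ | none | none |

Let $\operatorname{src}q$ be the index set of the source layer. Write $q\to q'$ if the target of $q$ is the source of $q'$. Each phase has a *control species* $C_q$. The remaining species are $Y$, $Z$ and $S$. Put
$$\eta=\frac1{2(N+d)},\qquad \kappa=\frac{\eta}{8d^2}.$$

For each non-final $q$ and each $i\in\operatorname{src}q$, with $j$ ranging over the target layer, include
$$D_i\to\tfrac12\sum_j(M_q)_{ji}D_j+\eta\sum_{p\ne q}C_p+\big(\tfrac12-(N-1)\eta\big)Y. \tag{2a}$$
For each final $q$ and each $i\in\operatorname{src}q$, include
$$D_i\to\eta\sum_{p\ne q}C_p+\big(1-(N-1)\eta-\kappa(1+c_i)\big)Y. \tag{2b}$$
For each $q\to q'$, include
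$$C_q\to\tfrac12C_{q'}+\eta\sum_{i\in\operatorname{src}q}D_i+\tfrac\kappa2Y. \tag{2c}$$
Complete the network with
$$C_q\to Y,\qquad D_i\to\emptyset\qquad\text{for all }q,\ i, \tag{2d}$$
$$S+D_0\to\emptyset, \tag{2e}$$
$$Y\to Z,\qquad Z\to(2-\kappa)Y+S+C_0. \tag{2f}$$

All displayed coefficients are positive, and the network is non-catalytic. In each of (2a)–(2d) the product coefficients sum to at most $1$.

The intended variation is negative on the data species and positive on one control species $C_q$. A data transfer in the wrong phase deposits a negative amount on $C_q$. A premature control transfer deposits a positive amount on the remaining data. Either cancellation removes enough negative mass to protect the budget permanently. An overdraft therefore requires all data coordinates to follow the same switching sequence.

**Theorem 4.1 (simulation).** Let $\mathcal M$ be normalized. The network $\mathcal N(\mathcal M)$ is structurally monotone with respect to some proper cone if and only if $\mathcal M$ has an admissible cone. The equivalence also holds when both cones are required to be polyhedral.

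*Proof.* See Appendix B.

### B. Monotonicity and Undecidability

**Definition 4.2.** A class of systems *encodes halting* if it contains two computable families $\Sigma_\omega$ and $\Sigma'_\omega$, each of fixed dimension, such that:

1. $\Sigma_\omega$ is always monotone with respect to some proper cone. This cone can be chosen polyhedral if and only if $\mathcal U$ halts on $\omega$.
2. $\Sigma'_\omega$ is monotone with respect to some proper cone if and only if $\mathcal U$ does not halt on $\omega$.

In such a class both existence problems are undecidable.

**Theorem 4.3 (unknown kinetics).** Consider the non-catalytic networks in which one reaction is $S+D_0\to\emptyset$ and every other reaction has a single reactant species. For structural monotonicity, this class encodes halting. In each family, only the stoichiometric coefficients of $40$ reactions depend on $\omega$.

*Proof.* Apply Theorem 4.1 to the families of Theorem 3.2. The vector $c$ occurs only in the $2d=40$ reactions (2b). ∎

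If every reaction has a single reactant species, all Jacobians have nonnegative off-diagonal entries, and the positive orthant is a solution. One annihilation reaction therefore separates a trivial problem from an undecidable one.

The coefficients in Theorem 4.3 become large when denominators are cleared. The next result moves these numbers into the rate constants, at the price of using catalysts.

**Theorem 4.4 (given mass-action kinetics).** The class of mass-action systems with rational rate constants and at most two reactant molecules per reaction encodes halting. In each family the network is fixed, and only $40$ rate constants depend on $\omega$.

*Proof.* See Appendix C.

## V. Co-Design of Cone and Controller

### A. Co-Design for Polynomial Systems

We now take $\mathbb R^n$ as the state space, as in [1].

**Theorem 5.1 (cubic systems).** The class of homogeneous cubic vector fields with integer coefficients encodes halting. Moreover, for such a field $f$, any matrices $B,F$, and any proper cone $\mathcal K$, if $f(x)+BFx$ is $\mathcal K$-monotone then so is $f$.

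Consequently, the existence of a gain $F$ and a proper cone, or a proper polyhedral cone, making the closed loop monotone is undecidable even for $B=I$.

*Proof.* See Appendix D.

Below degree three, a polyhedral cone leaves very little room for nonlinearity.

**Proposition 5.2 (quadratic systems).** A polynomial system of degree at most two on $\mathbb R^n$ is monotone with respect to a proper polyhedral cone if and only if, in some linear coordinates $(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$, it has the form
$$\dot y_i=a_i+q_iy_i^2+(Ey+Cz)_i,\qquad \dot z=a'+Az+By,$$
with the following properties. Each $q_i$ is nonzero and $E$ has nonnegative off-diagonal entries. For some proper polyhedral cone $\mathcal K'$, the matrix $A$ is $\mathcal K'$-positive, $B\mathbb R^m_+\subset\mathcal K'$, and $C\mathcal K'\subset\mathbb R^m_+$.

*Proof.* See Appendix E.

In degree two the question thus reduces to positivity of the linear system $(A,B,C)$. We make no claim about the decidability of that linear problem.

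### B. Co-Design with Incremental Stability

Problem 6.1 of [1] asks for a cone $\{x:Kx\ge0\}$ and a gain $F$ that make $\dot x=f(x)+BFx$ monotone and incrementally exponentially stable. We require the cone to be proper, since otherwise the cone $\{0\}$ satisfies the monotonicity requirement vacuously.

Given matrices $J_i$ whose convex hull contains all Jacobians, the certificate sought in [1] is
$$K(J_i+BF)=P_iK,\qquad \operatorname{off-diag}(P_i)\ge0,\qquad v>0,\qquad v^\top P_i<0. \tag{3}$$

Fix a $C^2$ function $\sigma$ with $\sigma'\ge0$, $\max\sigma'=1$, and $\sigma'=0$ outside $[0,1]$. Consider the systems
$$\dot x=-\lambda x+\sum_{r=1}^L\gamma_r\,\sigma(x_{i(r)}-2r), \tag{4}$$
with rational $\lambda$ and $\gamma_r$. Their Jacobians lie in the convex hull of the matrices
$$J_\theta=-\lambda I+\sum_r\theta_r\gamma_re_{i(r)}^\top,\qquad\theta\in\{0,1\}^L.$$

**Theorem 5.3 (co-design).** The class of incrementally exponentially stable systems (4) encodes halting. For its first family, with $B=0$ and the matrices $J_\theta$, the conditions (3) have a solution defining a proper cone if and only if $\mathcal U$ halts on $\omega$.

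Hence, over proper cones, both the solvability of Problem 6.1 of [1] and the feasibility of (3) are undecidable.

*Proof.* See Appendix F.

When the search in [1] fails, the suggested remedy is to give $K$ more rows. There is no rule for when to stop.

**Corollary 5.4 (number of facets).** In each of the classes of Theorems 4.3, 4.4, 5.1 and 5.3, consider the systems that are monotone with respect to a proper polyhedral cone. No computable function of the size of the system's description bounds the least number of facets of such a cone.

*Proof.* See Appendix G.

## VI. Conclusion

A given polyhedral cone can be verified for the systems constructed here, but the existence of one cannot be decided. Knowing that the system is monotone and contracting does not help. In particular, approximating an invariant cone by polyhedral cones need not preserve invariance, and no algorithm recognizes when an invariant polyhedral cone is available.

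Our dimensions are fixed but large, and the constructions use exact rational data. The networks of Theorem 4.3 are irreversible and do not conserve mass. The results do not settle the problem for reversible or conservative networks.

## Appendix

### A. Proof of Theorem 3.2

*Step 1: correspondence problems.* We use the standard reduction to the modified Post correspondence problem [23, Section 8.5]. It gives a fixed list of pairs of nonempty words $(g_a,h_a)$ and a start pair $(g_0,h_0)$ computable from $\omega$, with the following properties.

- **(P1)** The equality $g_0g_{a_1}\cdots g_{a_j}=h_0h_{a_1}\cdots h_{a_j}$ holds for some finite sequence if and only if $\mathcal U$ halts on $\omega$.
- **(P2)** Delete the pairs that erase a halting configuration. Then $g_0g_{a_1}g_{a_2}\cdots=h_0h_{a_1}h_{a_2}\cdots$ holds for some infinite sequence if and only if $\mathcal U$ does not halt on $\omega$.

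Property (P2) follows from the invariant of that reduction. When the first concatenation lists $j$ configurations of the run, the second lists $j+1$. The match extends through another configuration exactly when the last one has a successor.

Take the letters to be $1,\dots,m$. Put $\rho=1/(m+2)$ and $[g]=\sum_j g(j)\rho^j$, where $g(j)$ is the $j$th letter of $g$. This encoding is injective on finite and infinite words, and $[gg']=[g]+\rho^{|g|}[g']$. For $p\in\mathbb R^3$, define
$$\Delta(p)=[g_0]+\rho^{|g_0|}p_1-[h_0]-\rho^{|h_0|}p_2,\qquad \psi(p)=\begin{pmatrix}1\\p\end{pmatrix}\begin{pmatrix}1\\p\end{pmatrix}^{\!\top}.$$
Identify symmetric $4\times4$ matrices with $\mathbb R^{10}$. An affine map $T$ induces a congruence $M$ with $M\psi(p)=\psi(Tp)$. A quadratic polynomial $Q$ has the form $c^\top\psi(p)$.

*Step 2: the first family.* With the pairs of (P2), put
$$T_{a,\pm}(p)=\Big([g_a]+\rho^{|g_a|}p_1,\ [h_a]+\rho^{|h_a|}p_2,\ \frac{2p_3\pm1}3\Big),\qquad Q=\Delta^2+p_3^2 .$$
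Let $\Lambda$ be the attractor of these contractions, that is, the compact set of limits of their infinite compositions. Let $b=\psi(p_*)$, where $p_*\in\Lambda$ is the fixed point of one of the maps. Since $Q$ is a sum of squares, the cone of positive semidefinite matrices is admissible.

Suppose $\mathcal U$ halts. By (P2), $\Delta$ has no zero on $\Lambda$. Hence $c$ is strictly positive on the compact invariant set $\mathcal R=\operatorname{conv}\psi(\Lambda)$.

Consider the affine space of matrices with top left entry $1$. On it, the linear parts of the induced maps are block triangular with respect to first and second moments. Their diagonal blocks have norm at most $2/3$. Giving the second moments a small weight yields a norm in which all the maps contract by the factor $3/4$. Let $\mathcal B$ be its unit ball.

Choose $\varepsilon>0$ such that $c$ is nonnegative on $\mathcal R+\varepsilon\mathcal B$. Choose a polytope $\mathcal P$ with
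$$\mathcal R+\tfrac34\varepsilon\mathcal B\subset\mathcal P\subset\mathcal R+\varepsilon\mathcal B.$$
Then $\mathcal P$ is invariant, and it generates a polyhedral admissible cone.

Suppose $\mathcal U$ does not halt, and let $a_1,a_2,\dots$ be an infinite solution. Set $s_0=0$ and $s_j=(3s_{j-1}-\epsilon_j)/2$, where $\epsilon_j=1$ if $s_{j-1}\ge0$ and $\epsilon_j=-1$ otherwise. Then $|s_j|\le1$. For $j\ge1$, the number $2^js_j$ is an odd integer, so the $s_j$ are distinct.

Write $T_j=T_{a_j,\epsilon_j}$, and let $p^j\in\Lambda$ be the limit of $T_{j+1}T_{j+2}\cdots$. Its third coordinate is $s_j$. The polynomials $Q_j=Q\circ T_1\circ\dots\circ T_j$ satisfy
$$Q_j(p^j)=0,\qquad Q_j(p^l)\ge(2/3)^{2j}(s_l-s_j)^2>0\quad(l\ne j).$$
Every admissible cone contains $\psi(\Lambda)$, by invariance and closedness. Each $Q_j$ defines a linear form that is nonnegative on the cone. By the last display, these forms expose pairwise distinct faces. The cone has infinitely many faces and is not polyhedral.

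*Step 3: the second family.* With the pairs of (P1), keep the first two components of the maps, and let the third be $\rho^{|g_a|+|h_a|}p_3$. Put
$$b=\psi(0,0,1),\qquad Q=\Delta^2-\big(\rho^{|g_0|+|h_0|}p_3\big)^2.$$
On the orbit of $b$, the form $c$ takes the values $([g]-[h])^2-\rho^{2(|g|+|h|)}$, where $g,h$ are the two concatenations in (P1). The difference $[g]-[h]$ is an integer multiple of $\rho^{|g|+|h|}$. The value is therefore negative exactly when $g=h$. An admissible cone exists exactly when no value is negative, since the closed convex cone generated by the orbit is then admissible.

*Step 4: normalization.* Let $d=20$ and $\pi=[\,I\ \ {-I}\,]\in\mathbb R^{10\times20}$. Set
$$\tilde M_a=\tfrac1d\mathbf1\mathbf1^\top+\theta\,\pi^\top M_a\pi,\qquad \tilde b=\tfrac1d\mathbf1+\theta\,\pi^\top b,\qquad \tilde c=\theta'\pi^\top c.$$
For small rational $\theta,\theta'>0$ this system is normalized, and $\theta$ can be chosen independently of $\omega$. We have $\pi\tilde M_a=2\theta M_a\pi$ and $\pi\tilde b=2\theta b$. Preimages under $\pi$, and closures of images under $\pi$, therefore preserve admissibility. They also preserve polyhedrality. ∎

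### B. Proof of Theorem 4.1

We use (F3). Define
$$\beta(v)=v_Y+v_Z,\qquad \nu(v)=(v_S)_++\sum_i(v_{D_i})_-+\sum_q(v_{C_q})_-,$$
and call $\beta-\nu$ the *slack*. The cones
$$\mathcal K_0=\{v_Z\ge0,\ \beta\ge\nu\}\ \subset\ \mathcal K_1=\{v_Z\ge0,\ 2\beta\ge\nu\}$$
are proper and polyhedral, and they do not depend on $c$. For later use, note that
$$v+Re_Z\in\mathcal K_0\quad\text{whenever }R\ge|v|_1,\qquad\text{and}\qquad|\gamma_r|_1\le5. \tag{5}$$

Put $u=(1-\kappa)e_Y+e_{C_0}+e_S$ and $v^\circ=v+v_Z(e_Y-e_Z)$. The transfers of (2f) are
$$\Pi_Yv=v^\circ+\beta(v)(e_Z-e_Y),\qquad \Pi_Zv=v^\circ+v_Zu. \tag{6}$$
For a phase $q$ and $z\in\mathbb R^{\operatorname{src}q}$, define the linear map
$$V_q(z)=(\mathbf1^\top z)\big((1-\kappa)e_Y+e_{C_q}\big)-\sum_{i\in\operatorname{src}q}z_ie_{D_i}.$$

*(only if part)* We prove a slightly stronger statement. Let $\mathcal K$ be a closed, convex, pointed cone that is invariant under all transfers and on which $\beta$ is not identically zero. We construct an admissible cone, polyhedral if $\mathcal K$ is.

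With $\mu=2-\kappa$, equation (6) gives, for $j\ge1$,
$$(\Pi_Z\Pi_Y)^jv=v^\circ+\beta(v)\frac{\mu^j-1}{\mu-1}\,u.$$
Hence $\beta(v)u\in\mathcal K$ for all $v\in\mathcal K$. By pointedness, $\beta$ does not take both signs on $\mathcal K$. Replacing $\mathcal K$ by $-\mathcal K$ if necessary, we have $\beta\ge0$ on $\mathcal K$ and $u\in\mathcal K$. The transfer from $S$ then gives $V_0(1)\in\mathcal K$.

Let $q\to q'$. Starting from $V_q(z)$, apply in order:

1. the transfers (2a) of phase $q$;
2. the transfers $C_p\to Y$ for $p\neq q$;
3. the transfer (2c) for $q\to q'$;
4. the transfers $D_i\to\emptyset$ for $i\in\operatorname{src}q$.

After the second step, the $Y$-entry is $(\frac12-\kappa)\mathbf1^\top z$ and the target layer holds $-\frac12M_qz$. The final result is $\frac12V_{q'}(M_qz)$.

If $q$ is final, apply instead the transfers (2b) of phase $q$ and then $C_p\to Y$ for $p\ne q$. The resulting budget is
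$$(1-\kappa)\mathbf1^\top z-\sum_iz_i\big(1-\kappa(1+c_i)\big)=\kappa\,c^\top z.$$

For $l=1,2$, let $\mathcal C_l$ be the set of $z$ such that $V_q(z)\in\mathcal K$ for every phase $q$ with source $l$. We have shown that $b\in\mathcal C_1$, that $M_a\mathcal C_l\subset\mathcal C_{3-l}$, and that $c^\top z\ge0$ on both cones. The closure of $\mathcal C_1+\mathcal C_2$ is therefore admissible. It is polyhedral if $\mathcal K$ is.

*(if part)* Let $\mathcal C$ be admissible, and put
$$\mathcal P=\{z\in\mathcal C:\ \mathbf1^\top z=1,\ \ z_i\ge1/(2d)\text{ for all }i\}.$$
This compact convex set contains $b$ and is invariant under every $M_a$.

*Step 1: the cone.* We use two kinds of generators. The *waiting* generators are
$$u(q,t)=(1-\kappa)e_Y+e_{C_q}+t,\qquad t\in\{e_S,-e_{D_0}\},$$
for all phases $q$. The *running* generators are
$$\xi(q,z,I)=V_q(z)+\sum_{i\in I}z_i\delta_{q,i},\qquad I\subset\operatorname{src}q.$$
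Here $z\in\mathcal P$ if $q\ne0$, while $z=1$ if $q=0$, and
$$\delta_{q,i}=\begin{cases}e_{D_i}-\frac12\sum_j(M_q)_{ji}e_{D_j}-\frac12e_Y,&q\text{ not final},\\[2pt] e_{D_i}-\big(1-\kappa(1+c_i)\big)e_Y,&q\text{ final}.\end{cases}$$
The set $I$ records the coordinates already transferred. Note that $u=u(0,e_S)$ and $\xi(0,1,\emptyset)=u(0,-e_{D_0})$.

Let $\mathcal K$ be the convex cone generated by $\mathcal K_0$ and all these vectors. Each generator of phase $q$ has three properties.

- **(G1)** Its $C_q$-entry is $1$, and its other control entries vanish.
- **(G2)** Each data entry is zero or lies in $[-1,-1/(8d^2)]$.
- **(G3)** Its slack is at least $-\kappa$.

For (G2), a nonzero source entry has modulus at least $1/(2d)$, and a nonzero target entry has modulus at least $\frac12(2d)^{-2}$. For (G3), the slack equals $-\kappa$, except for final running generators, where it is $-\kappa+\kappa\sum_{i\in I}(1+c_i)z_i$.

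*Step 2: properness.* If a generator has $\nu>0$, then $\nu\ge1/(8d^2)\ge2\kappa$. By (G3), $2\beta\ge\nu$. If it has $\nu=0$, then it is a final running generator with $I=\operatorname{src}q$, and $\beta=\kappa c^\top z\ge0$. Therefore
$$\mathcal K_0\subset\mathcal K\subset\mathcal K_1. \tag{7}$$
So $\mathcal K$ is pointed and has nonempty interior. It is closed, because it is generated by a compact subset of $\mathcal K_1\setminus\{0\}$ and $\mathcal K_1$ is pointed.

If $\mathcal C$ is polyhedral, then $\mathcal P$ is a polytope. Since $\xi$ is linear in $z$, the cone $\mathcal K$ is then polyhedral.

*Step 3: the transfers (2f).* The map $v\mapsto v^\circ$ preserves $\mathcal K_0$ and fixes every generator. Also $e_Z-e_Y\in\mathcal K_0$ and $u\in\mathcal K$, while $\beta$ and $v_Z$ are nonnegative on $\mathcal K$. By (6), both transfers preserve $\mathcal K$.

*Step 4: the transfers (2a)–(2e) on $\mathcal K_0$.* These transfers leave $v_Z$ unchanged and do not decrease the slack. For (2a)–(2d), this is clear when the transferred entry is nonnegative. When it is negative, it follows from the subadditivity of $t\mapsto t_-$, because the product coefficients sum to at most $1$. For (2e), use
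$$(v_{D_0}-v_S)_-=(v_S-v_{D_0})_+\le(v_S)_++(v_{D_0})_-.$$
Hence they preserve $\mathcal K_0$.

*Step 5: the transfers (2a)–(2e) on a generator of phase $q$.* A transfer from a zero entry changes nothing. By (G3), a transfer that raises the slack by at least $\kappa$ lands in $\mathcal K_0$. This covers four cases.

- The transfer $C_q\to Y$ raises the slack by $1$.
- The transfer $D_i\to\emptyset$ from a nonzero entry raises it by at least $1/(8d^2)$.
- Consider a transfer (2a) or (2b) of a phase $p\ne q$, from an entry $-s<0$. It deposits $-\eta s$ on $C_q$. By (G1) and (G2), this creates no negative part there. The slack rises by at least $\eta s\ge\kappa$.
- Consider a transfer (2c) applied to $\xi(q,z,I)$ with $I\ne\operatorname{src}q$. It adds $\eta$ to a data entry that is at most $-1/(2d)\le-\eta$. The slack rises by at least $\eta$.

Four cases remain.

- The transfers (2e) change only waiting generators, and map them to waiting generators.
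- A transfer (2a) or (2b) of phase $q$ changes only running generators $\xi(q,z,I)$ with $i\notin I$. This includes $u(0,-e_{D_0})$. The result is
$$\xi(q,z,I\cup\{i\})+\eta z_i\sum_{p\ne q}(e_Y-e_{C_p}).$$
- The transfer (2c) maps $\xi(q,z,\operatorname{src}q)$ to
$$\tfrac12\,\xi(q',M_qz,\emptyset)+\eta\sum_{i\in\operatorname{src}q}e_{D_i},$$
and $M_qz\in\mathcal P$.
- The transfer (2c) maps $u(q,t)$ to
$$\tfrac12\,u(q',t)+\tfrac12(e_Y+t)+\eta\sum_{i\in\operatorname{src}q}e_{D_i}.$$

The vectors $e_Y-e_{C_p}$, $e_{D_i}$ and $e_Y+t$ belong to $\mathcal K_0$. All these images are therefore in $\mathcal K$, and $\mathcal K$ is invariant under every transfer. ∎

### C. Proof of Theorem 4.4

In Appendices C, D and F, the objects $A_r$ and $\gamma_r$ are those of $\mathcal N(\mathcal M)$, and $n$ is its number of species. By Theorem 3.2, it suffices in each case to construct a system that has a proper (polyhedral) cone exactly when $\mathcal M$ has an admissible (polyhedral) cone.

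**Lemma C.1.** Let $\hat{\mathcal K}\subset\mathbb R^{n+n'}$ be a proper cone. Suppose that for each $r$ some matrix of the form
$$J_r=\begin{bmatrix}A_r&*\\0&0\end{bmatrix}$$
is $\hat{\mathcal K}$-positive. Then $\mathcal M$ has an admissible cone, which can be chosen polyhedral if $\hat{\mathcal K}$ is.

*Proof.* The cone $\mathcal K=\{v:(v,0)\in\hat{\mathcal K}\}$ is closed, convex, pointed and invariant under all transfers. It is polyhedral if $\hat{\mathcal K}$ is.

Let $J$ be the sum of the two matrices $J_r$ belonging to (2f). Its eigenvalues are $0$ and $-1\pm\sqrt\mu$, where $\mu=2-\kappa$. The eigenvalue $\alpha=\sqrt\mu-1>0$ is simple. Its eigenvector has the form $(v,0)$ with $v_Y=\sqrt\mu\,v_Z\ne0$, so $\beta(v)\ne0$.

The matrices $e^{-\alpha t}e^{tJ}$ preserve $\hat{\mathcal K}$ and converge to a projection onto this eigenvector. Since $\hat{\mathcal K}$ has nonempty interior, $\mathcal K$ contains a nonzero multiple of $v$. The only-if part of Appendix B now applies to $\mathcal K$. ∎

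Let $\mathcal I$ be the set of indices $r$ belonging to reactions other than (2e). Add new species with concentrations $w_r$, $r\in\mathcal I$, and $w_0$. Put
$$\ell(x)=2\beta(x)+\sum_ix_{D_i}+\sum_qx_{C_q}.$$
This form is nonnegative on $\mathcal K_1$. Consider
$$\dot x=-x+\sum_{r\in\mathcal I}w_rx_{i(r)}\gamma_r-x_Sx_{D_0}(e_S+e_{D_0})+w_0\,\ell(x)\,e_Z,\qquad \dot w=-w .$$
This is a mass-action system. Its reactions are $S+D_0\to\emptyset$, the outflow of each species, and reactions of the forms $W+X\to W$ and $W+X\to W+X+X'$. Only the $40$ rate constants given by the coefficients of $Y$ in (2b) depend on $c$.

By (F1) we may add $I$ to the Jacobian. The resulting matrix is linear in the state, and its $w$-rows vanish.

Suppose the system is monotone with respect to a proper cone. By closedness in (F1), we may evaluate this matrix at the unit vectors of $w_r$, $S$ and $D_0$. Its upper left block then runs through all the $A_r$, and Lemma C.1 applies.

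Conversely, let $\mathcal K$ be the cone in (7), and define
$$\hat{\mathcal K}=\mathcal K\times\Big\{\delta w:\ \delta w_r\ge0\ (r\in\mathcal I),\ \ \delta w_0\ge5\sum_{r\in\mathcal I}\delta w_r\Big\}.$$
The upper left block is a nonnegative combination of the $A_r$ and of the map $v\mapsto\ell(v)e_Z$. It is therefore $\mathcal K$-positive. The upper right block sends $\delta w$ to
$$\sum_{r\in\mathcal I}\delta w_r\big(x_{i(r)}\gamma_r+5\ell(x)e_Z\big)+\Big(\delta w_0-5\sum_{r\in\mathcal I}\delta w_r\Big)\ell(x)e_Z.$$
Since $\ell(x)\ge x_{i(r)}\ge0$ on the orthant, this vector lies in $\mathcal K_0$ by (5). By (F1) and (F2), the system is $\hat{\mathcal K}$-monotone. ∎

### D. Proof of Theorem 5.1

Choose a basis $\ell_1,\dots,\ell_n$ of rational linear forms that are nonnegative on $\mathcal K_1$. This is possible because $\mathcal K_1$ is pointed. For $(x,w)\in\mathbb R^{n+L}$, put $W=\sum_rw_r$ and consider
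$$\dot x=\sum_rw_r^2A_rx+R\Big(\sum_rw_r^3+W^3+\sum_j\big(W+\ell_j(x)\big)^3\Big)e_Z,\qquad\dot w=0 .$$
The upper left block of the Jacobian is
$$\sum_rw_r^2A_r+3R\sum_j\big(W+\ell_j(x)\big)^2e_Z\ell_j. \tag{8}$$
The derivative of $\dot x$ with respect to $w_r$ is
$$2w_rA_rx+3R\,\Theta_r\,e_Z,\qquad \Theta_r=w_r^2+W^2+\sum_j\big(W+\ell_j(x)\big)^2. \tag{9}$$
The form $\Theta_r$ is positive definite in $(w_r,W,x)$. Fix an integer $R$ such that $3R\,\Theta_r\ge10|w_r||x|_1$ everywhere. By (5), the vector (9) lies in $\mathcal K_0$.

If $\mathcal K$ is the cone in (7), then (8) is $\mathcal K$-positive by (F1). The system is therefore monotone with respect to $\mathcal K\times\mathbb R^L_+$.

Conversely, evaluate the Jacobian at $w=e_r$ and at the point $x$ with $\ell_j(x)=-1$ for all $j$. Then (8) equals $A_r$, and Lemma C.1 applies. Rescaling time makes all coefficients integers.

Finally, a homogeneous cubic field satisfies $s^{-2}\big(\partial f(sx)+BF\big)\to\partial f(x)$ as $s\to\infty$. The assertion about feedback follows from (F1) and (F2). ∎

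### E. Proof of Proposition 5.2

Let the system be $\mathcal K$-monotone, with $\mathcal K$ proper and polyhedral. Write its quadratic part as $Q(x,x)$, with $Q$ symmetric and bilinear. Letting the state tend to infinity along $\pm x$ shows that both $\pm Q(x,\cdot)$ are $\mathcal K$-positive.

Thus $e^{tQ(x,\cdot)}$ is a group of automorphisms of $\mathcal K$. It permutes the finitely many extreme rays, so by continuity it fixes each of them. For a generator $k$ of an extreme ray, it follows that $Q(x,k)=\lambda_k(x)k$ for some linear form $\lambda_k$.

If $k,k'$ generate different extreme rays, symmetry gives $Q(k,k')\in\mathbb Rk\cap\mathbb Rk'=\{0\}$. Hence $\lambda_k$ vanishes on all other extreme rays. Since the extreme rays span $\mathbb R^n$, either $\lambda_k=0$ or $\lambda_k(k)\ne0$.

The rays of the second kind therefore split off as direct summands, and $\mathcal K=\mathbb R^m_+\times\mathcal K'$. In these coordinates $Q(x,x)=\sum_iq_iy_i^2e_i$.

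A matrix is positive for a product cone exactly when its diagonal blocks are positive for the factors and its off-diagonal blocks map each factor into the other. This gives the conditions on $E,A,B,C$. It also proves the converse. ∎

### F. Proof of Theorem 5.3

Use the vectors $\gamma_r$ and indices $i(r)$ of $\mathcal N(\mathcal M)$ in (4), with $\lambda=7L+1$. By (5), the nonlinear part is $5L$-Lipschitz in the $1$-norm. The system is therefore incrementally exponentially stable.

Every Jacobian has the form $-\lambda I+\sum_r\theta_rA_r$ with $\theta\in[0,1]^L$. Take $x_{i(r)}=2r+s$ with $\sigma'(s)=1$, and all other coordinates zero. The Jacobian there is $-\lambda I+A_r$. By (F1)–(F3), system (4) and the network are monotone with respect to the same proper cones. This proves that the class encodes halting.

Any solution of (3) with $B=0$ implies monotonicity, because $z=K\delta x$ then obeys a linear system with nonnegative off-diagonal entries. It remains to solve (3) when $\mathcal U$ halts.

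Write the polyhedral cone (7) as $\{x:Kx\ge0\}$. Since $e_Z$ is an interior point, we can scale the rows so that $Ke_Z=\mathbf1$. Farkas' lemma gives matrices $N_r\ge0$ with $K\Pi_r=N_rK$. By (5), $6e_Z-\Pi_re_Z\in\mathcal K_0$, and so $N_r\mathbf1\le6\,\mathbf1$.

The matrix $\bar N=\sum_rN_r$ thus has spectral radius at most $6L$. The vector $v^\top=\mathbf1^\top(7L\,I-\bar N)^{-1}$ is positive and satisfies $v^\top\bar N<7L\,v^\top$. Put
$$P_\theta=-\lambda I+\sum_r\theta_r(N_r-I).$$
Then $KJ_\theta=P_\theta K$, the off-diagonal entries of $P_\theta$ are nonnegative, and $v^\top P_\theta\le-v^\top$. ∎

### G. Proof of Corollary 5.4

Fix a number $p$ of rows. The cone $\{v:Kv\ge0\}$, with $K\in\mathbb R^{p\times n}$ having nonzero rows, is proper exactly when $\operatorname{rank}K=n$ and $Kv>0$ for some $v$. A matrix $J$ is positive for this cone exactly when, for all $v$ and $j$,
$$Kv\ge0,\quad (Kv)_j=0\quad\Longrightarrow\quad(KJv)_j\ge0 .$$
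For our families, $J$ ranges over the finite list of the $A_r$ or over the Jacobians of a polynomial field. The existence of a suitable $K$ with $p$ rows is therefore a first-order sentence over the reals, and is decidable [24]. A computable bound on $p$ would then decide whether $\mathcal U$ halts on $\omega$. ∎
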